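\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\avg}{\bar\sigma}
\newcommand{\prof}{\bm{\sigma}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem*{informaltheorem}{Theorem (informal)}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Limits and Sharp Thresholds for Nash Equilibria\\ of Large Position-Optimization Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

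\begin{abstract}
In a position-optimization game, $n$ players pick positions and a random target goes to the closest player.
Let $P$ be the law of the best position for the target, which we assume is almost surely unique.
For finitely supported $P$, Frongillo, Hsu, Monroe, and Thilagar proved that pure and symmetric equilibria are eventually confined to the atoms of $P$ and approach $P$ at rate $O(1/n)$.
We strengthen this theorem and extend it to all Nash equilibria.
For arbitrary $P$, under a regularity condition that holds in compact continuous games, the payoff-weighted average of the equilibrium strategies converges weakly to $P$.
We determine exactly which limits the unweighted average can have across such games: it is forced to converge to $P$ if and only if $P$ is purely atomic.
For finitely supported $P$ with smallest atom $p_0$, the weighted average converges exponentially fast, and we find, up to an additive constant, the worst-case number of players that confines all equilibria to the atoms.
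In forecasting competitions with $m\to\infty$ events and full support, $(\log m+\log\log m+o(1))/p_0$ players suffice.
For uniform outcomes, symmetric play on the atoms ceases to be an equilibrium just below that number.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ players simultaneously choose positions in a space $\X$.
A target is then drawn from a distribution $Q$ on a space $\Y$, and a unit prize is split among the players closest to it.
\citet{FHMT} call this a \emph{position-optimization game}, and show that it includes Hotelling games, forecasting competitions, and Voronoi games.
The best position for a given target is its \emph{pseudo-target}, and we write $P$ for the law of the pseudo-target.
The basic question is whether a large population of strategic players reproduces $P$.

The main theorem of \citet{FHMT} answers this question when the set $\X^*$ of pseudo-targets is finite and the equilibrium is either pure or symmetric.
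For large $n$ such equilibria are \emph{extreme}, meaning supported on $\X^*$, and they approach $P$ at rate $O(1/n)$.
In the symmetric case the theorem requires $n>\max\{43,\frac{32}{p_0}\log\frac1{p_0}\}$, where $p_0$ is the smallest atom of $P$.
The authors close with two problems.
They conjecture that convergence persists well beyond finite $\X^*$, and they ask at which value of $n$ the participants in a forecasting competition stop making extreme reports.

We address both problems, and we allow arbitrary Nash equilibria, including asymmetric mixed ones.
The key is to distinguish the \emph{average} $\avg=\frac1n\sum_i\sigma_i$ of the players' strategies from the \emph{weighted average} $\omega=\sum_iu_i\sigma_i$, in which each strategy is weighted by its payoff.
In a symmetric equilibrium both equal the common strategy.

\begin{informaltheorem}
Assume that pseudo-targets are almost surely unique, and that nearly optimal positions lie near them (Conditions~\ref{cond:unique} and~\ref{cond:local}).
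The following hold for all Nash equilibria.
\begin{enumerate}
\item The weighted average converges weakly to $P$.
If $\X^*$ is finite, its total variation distance from $P$ is at most $e(1-p_0)^{n-1}$ for every $n$.
\item Every limit of the average has a density $f$ with respect to $P$ such that, for some constant $a$, we have $a/2\le f\le a$, with $f=a$ on the atoms of $P$.
If $P$ is purely atomic, the limit is therefore $P$.
For every other $P$, there is a game in which all such densities occur.
\item If $2\le|\X^*|<\infty$ and $n(1-p_0)^{n-11}\le1$, every equilibrium is extreme.
For each $p_0\le\frac12$, some game has a non-extreme equilibrium whenever $n\ge3$ and $n(1-p_0)^{n+2}>1$.
\end{enumerate}
\end{informaltheorem}

Both conditions hold in the setting of \citet{FHMT}.
Under these conditions, part~1 proves their conjecture for symmetric equilibria in the sense of weak convergence, and it replaces their $O(1/n)$ rate by an exponential one when $\X^*$ is finite.
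Part~2 describes exactly how far convergence can fail for other equilibria.
In particular, a limit can be at total variation distance $3-2\sqrt2\approx0.17$ from $P$, but no farther.
Part~3 locates the worst-case threshold for extremeness to within a constant number of players.
The threshold is $(\log\frac1{p_0}+\log\log\frac1{p_0}+o(1))/p_0$ as $p_0\to0$.
When $P$ has infinite support, our results describe whichever equilibria exist; we do not prove a general existence theorem.

\subsection{Motivating examples}

The geometry of a particular game can give more than the general theorem does.
We study three cases in \S~\ref{sec:app}.
\begin{enumerate}
\item \emph{Forecasting competitions.}
Players report probabilities for $m$ binary events, and the best Brier score wins.
If all $2^m$ outcomes are possible and $m$ is large, every equilibrium uses only reports of $0$ and $1$ once $np_0\ge\log m+\log\log m+o(1)$.
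The earlier bound for symmetric equilibria requires $np_0>22m$.
For uniform outcomes, our bound marks the point at which extreme symmetric equilibria disappear.

\item \emph{Finite-location Hotelling games.}
Retailers choose among finitely many sites, and almost every consumer has a unique favorite.
The average of every equilibrium matches consumer demand up to $O(1/n)$, and symmetric equilibria match it up to an exponentially small error.

\item \emph{Classic Hotelling games.}
Retailers locate anywhere in $[0,1]^k$, and the consumer distribution $Q$ is arbitrary.
The weighted average is within $1/n$ of $Q$ in Kolmogorov distance when $k=1$, and within $2\sqrt k\,n^{-1/k}$ in Wasserstein distance when $k\ge2$.
\end{enumerate}

\subsection{Related work}\label{sec:related}

The closest work is \citet{FHMT}.
Besides the model, we borrow two of their ideas: test a profile by moving its worst-paid player, and bound the payoff of a non-extreme position through the probability that pseudo-targets are left vacant.
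Their theorem builds on \citet{NS16,NS17}, who prove convergence without rates for pure and for symmetric equilibria on a finite set of locations.

For a continuum of consumers on an interval, \citet{OP} identify the limit of symmetric equilibria, assuming smoothness and the existence of the limit.
\citet{Ewerhart} studies symmetric equilibria for finite $n$ and uniform consumers.
Pure equilibria on the interval and the circle were analyzed by \citet{EL}.
Their condition, that no firm's market is smaller than another firm's half-market, permits payoffs to differ by a factor of two, so the failure of convergence for uniform consumers is implicit in their work.
The same factor appears in the equilibria on networks constructed by \citet{FS}.
Our construction in Theorem~\ref{thm:realize} is based on these unevenly spaced equilibria.
Our contribution is that, once atoms are accounted for, they exhaust the possible limits for mixed equilibria and general proximity functions.

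In the forecasting literature, \citet{LBG} and \citet{OS} study contests with infinitely many forecasters.
Finally, in a symmetric equilibrium of a winner-take-all game, the winning action has the same law as the equilibrium strategy.
This fact underlies the imitation dynamics of \citet{MOW}, and Observation~\ref{obs:winner} is its asymmetric form.

\section{Setting}\label{sec:setting}

\subsection{Model}

Positions lie in a separable metric space $(\X,\rho)$, and targets lie in a probability space $(\Y,Q)$.
The proximity function $d:\X\times\Y\to[0,\infty]$ is jointly measurable.
Each of $n\ge2$ players chooses a Borel probability measure $\sigma_i$ on $\X$.
Positions $X_i\sim\sigma_i$ and a target $Y\sim Q$ are drawn independently, and the \emph{winner} $I$ is chosen uniformly among the players who minimize $d(X_i,Y)$.
The payoff of player $i$ is $u_i=\Pr[I=i]$, and $u_i(x,\prof_{-i})$ denotes her payoff if she plays $x$ instead.
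The profile $\prof$ is an \emph{equilibrium} if $u_i(x,\prof_{-i})\le u_i$ for all $i$ and $x$.
It is \emph{pure} if every $\sigma_i$ is a point mass, and \emph{symmetric} if all $\sigma_i$ are equal.

We assume two conditions throughout.

\begin{condition}\label{cond:unique}
There is a measurable map $x^*:\Y\to\X$ such that $x^*(y)$ is the unique minimizer of $d(\cdot,y)$ for $Q$-almost every $y$.
\end{condition}

\begin{condition}\label{cond:local}
For every $\epsilon>0$ there is a measurable map $z_\epsilon:\Y\to\X$ with countable range such that, for $Q$-almost every $y$ and all $x\in\X$,
\[
d(x,y)\le d(z_\epsilon(y),y)\quad\Longrightarrow\quad\rho(x,x^*(y))\le\epsilon .
\]
\end{condition}

Let $P$ be the law of $x^*(Y)$.
An \emph{atom} is a point $x$ with $P(x):=P(\{x\})>0$, and $P$ is \emph{purely atomic} if its atoms have total mass one.
In that case $\X^*$ denotes the set of atoms, and a profile is \emph{extreme} if $\sigma_i(\X^*)=1$ for all $i$.
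If $\X^*$ is finite, we put $p_0=\min_{x\in\X^*}P(x)$.

The metric $\rho$ is needed only to discuss weak convergence.
Theorem~\ref{thm:atomic} and \S~\ref{sec:extreme} do not use it, and they hold on any measurable space $\X$ with measurable singletons.

\paragraph{Notation.}
For any profile, define
\[
\avg=\frac1n\sum_i\sigma_i,\qquad \omega=\sum_iu_i\sigma_i,\qquad v=\min_iu_i .
\]
Payoffs sum to one, so $\omega$ is a probability measure and $v\le1/n$.
For a pure profile, $\avg$ is the empirical distribution of positions.
We write $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$.
Logarithms are natural.

\subsection{Motivating example models}

The next lemma, proved in Appendix~\ref{app:setting}, shows that Condition~\ref{cond:local} is mild.

\begin{lemma}\label{lem:conditions}
Given Condition~\ref{cond:unique}, each of the following implies Condition~\ref{cond:local}.
\begin{enumerate}
\item[(i)] $P$ is purely atomic.
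\item[(ii)] For almost every $y$, the function $d(\cdot,y)$ is finite and continuous, and all of its minimizing sequences converge to $x^*(y)$.
\end{enumerate}
In particular, Condition~\ref{cond:local} holds if $\X$ is compact and every $d(\cdot,y)$ is finite and continuous.
\end{lemma}

\begin{enumerate}
\item \emph{Forecasting competitions.}
Here $\X=[0,1]^m$, $\Y=\{0,1\}^m$, and $d$ is Euclidean distance.
We assume that $Q$ has full support, so $\X^*=\{0,1\}^m$, $P=Q$, and $p_0\le2^{-m}$.
\item \emph{Finite-location Hotelling games.}
Here $\X$ is finite, and Condition~\ref{cond:unique} says that almost every consumer has a unique nearest site.
\item \emph{Classic Hotelling games.}
Here $\X=\Y=[0,1]^k$, both $d$ and $\rho$ are Euclidean distance, and $P=Q$ is any Borel probability measure.
\end{enumerate}

\section{Limits of Nash Equilibria}\label{sec:limits}

In this section $P$ is arbitrary unless stated otherwise.
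We first record four facts about a single equilibrium, then use them to identify the possible limits and to bound the speed of convergence.

\subsection{Initial observations}

Fix an equilibrium.
Since $u_i(x,\prof_{-i})$ is at most $u_i$ and has $\sigma_i$-mean $u_i$, it equals $u_i$ for $\sigma_i$-almost every $x$.
Hence
\[
\Pr[I=i,\ X_i\in A]=\int_Au_i(x,\prof_{-i})\,d\sigma_i(x)=u_i\sigma_i(A).
\]
Summing over $i$ gives the following.

\begin{observation}\label{obs:winner}
In every equilibrium, the winning position $X_I$ has law $\omega$.
\end{observation}

Thus the pair $(X_I,x^*(Y))$ is a coupling of $\omega$ and $P$.
To control it, consider the event that a fixed position $z$ is strictly closer to the target than all $n$ players.
On this event, the worst-paid player would win outright by moving to $z$.

\begin{observation}\label{obs:entry}
In every equilibrium, $\Pr[d(z,Y)<d(X_I,Y)]\le v\le1/n$ for all $z\in\X$.
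\end{observation}

The next lemma compares the two averages.

\begin{lemma}\label{lem:two}
In every equilibrium, $v\le u_i\le2v$ for all $i$.
Consequently $a:=1/(nv)$ lies in $[1,2]$, and $\frac a2\,\omega\le\avg\le a\,\omega$.
\end{lemma}

\begin{proof}
Let $u_j=v$ and $i\ne j$.
Fix the target and the positions of all players other than $j$, and let $s$ be the share of the prize that $i$ would receive if $j$ were absent.
Wherever $j$ plays, the share of $i$ is at most $s$.
On the other hand, the combined share of $i$ and $j$ is at least $s$: if $s=1/k$, the combined share is $1$, $2/(k+1)$, or $1/k$.

Now let $j$ deviate to an independent draw from $\sigma_i$.
By symmetry she receives half of the expected combined share, so $v\ge\E[s]/2\ge u_i/2$.
Summing $v\sigma_i\le u_i\sigma_i\le2v\sigma_i$ over $i$ gives $\avg/a\le\omega\le2\avg/a$, and comparing total masses gives $a\in[1,2]$.
\end{proof}

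\begin{lemma}\label{lem:atom}
In every equilibrium, each atom $x$ of $P$ satisfies
\[
\avg(x)\ge aP(x)-\frac1n
\qquad\text{and}\qquad
\Pr[\text{no player is at }x]\le e\,(1-P(x))^{n-1}.
\]
\end{lemma}

\begin{proof}
Let $u_j=v$, and let $N$ count the players other than $j$ at $x$.
By Condition~\ref{cond:unique} and Jensen's inequality,
\[
v\ge u_j(x,\prof_{-j})\ge P(x)\,\E\frac1{1+N}\ge\frac{P(x)}{1+\E N}.
\]
So $n\avg(x)\ge\E N\ge anP(x)-1$, which is the first claim.
By independence, the AM--GM inequality, and $a\ge1$,
\[
\Pr[N=0]\le\Bigl(1-\frac{\E N}{n-1}\Bigr)^{n-1}\le\Bigl(\frac{n(1-P(x))}{n-1}\Bigr)^{n-1}\le e\,(1-P(x))^{n-1}.\qedhere
\]
\end{proof}

\subsection{Limit characterization}

\begin{definition}
Let $\Lim(P)$ be the set of probability measures $fP$ for which there is a constant $a>0$ such that $a/2\le f\le a$ almost everywhere and $f(x)=a$ at every atom $x$ of $P$.
\end{definition}

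\begin{theorem}\label{thm:limits}
Fix a game satisfying Conditions~\ref{cond:unique} and~\ref{cond:local}, and any sequence of equilibria with $n\to\infty$.
Then $\omega_n$ converges weakly to $P$.
Moreover, every subsequence of $(\avg_n)$ has a further subsequence that converges weakly to a member of $\Lim(P)$.
In particular, symmetric equilibrium strategies converge weakly to $P$.
\end{theorem}

\begin{proof}
If $z_\epsilon(Y)=z$ and $\rho(X_I,x^*(Y))>\epsilon$, then Condition~\ref{cond:local} gives $d(z,Y)<d(X_I,Y)$ almost surely.
By Observation~\ref{obs:entry},
\begin{equation}\label{eq:coupling}
\Pr\bigl[\rho(X_I,x^*(Y))>\epsilon\bigr]\le\sum_z\min\Bigl\{Q(z_\epsilon=z),\frac1n\Bigr\}.
\end{equation}
The sum is countable and tends to zero by dominated convergence.
Hence $\E|\varphi(X_I)-\varphi(x^*(Y))|\to0$ for every bounded Lipschitz function $\varphi$.
Observation~\ref{obs:winner} now shows that $\omega_n\to P$.

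By Lemma~\ref{lem:two}, $\avg_n=g_n\omega_n$ for a function $g_n$ with values in $[a_n/2,a_n]$, where $a_n\in[1,2]$.
Define a probability measure by
\[
\mu_n(A)=\E\bigl[g_n(X_I)\,\ones\{x^*(Y)\in A\}\bigr].
\]
Then $\mu_n=f_nP$ with $a_n/2\le f_n\le a_n$.
For bounded Lipschitz $\varphi$,
\[
\Bigl|\int\varphi\,d\avg_n-\int\varphi\,d\mu_n\Bigr|\le2\,\E|\varphi(X_I)-\varphi(x^*(Y))|\to0 .
\]
Any subsequence has a further subsequence along which $a_n\to a$ and $f_n\to f$ weakly in $L^2(P)$.
Along it, $\avg_n$ converges weakly to the probability measure $fP$, and $a/2\le f\le a$ almost everywhere.
Finally, let $x$ be an atom.
Since $\{x\}$ is closed, the portmanteau theorem and Lemma~\ref{lem:atom} give $f(x)P(x)\ge\limsup\avg_n(x)\ge aP(x)$.
So $f(x)=a$.
\end{proof}

If $P$ is purely atomic, then $\Lim(P)=\{P\}$.
For every other $P$, the set $\Lim(P)$ is larger, and none of it can be excluded.

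\begin{theorem}\label{thm:realize}
Let $P$ be a Borel probability measure on a separable metric space $\X$, and suppose that $P$ is not purely atomic.
There is a game on $\X$, satisfying Conditions~\ref{cond:unique} and~\ref{cond:local} and having pseudo-target law $P$, with the following property.
For every $\mu\in\Lim(P)$ there are pure equilibria, one for each sufficiently large $n$, whose empirical distributions converge weakly to $\mu$.
\end{theorem}

\begin{proof}[Proof sketch]
We arrange the non-atomic part of $P$ uniformly on a circle and isolate each atom.
Let $\lambda=1/(an)$.
We put about $P(x)/\lambda$ players on each atom $x$, and place the others at quantiles of $\mu$ on the circle.
When the bounds on $f$ hold with some slack, all gaps on the circle lie in $[\lambda,2\lambda]$.
Every player then earns at least $\lambda$, while entering another gap earns at most $\lambda$.
The full proof is in Appendix~\ref{app:limits}.
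\end{proof}

\begin{corollary}\label{cor:tv}
Let $\beta$ be the mass of $P$ outside its atoms, and let $t=\min\{\beta,2-\sqrt2\}$.
Then
\[
\max_{\mu\in\Lim(P)}\tv{\mu-P}=\frac{t(1-t)}{2-t}\le3-2\sqrt2 .
\]
Thus equilibrium averages converge to $P$ in every game with pseudo-target law $P$ satisfying Conditions~\ref{cond:unique} and~\ref{cond:local} if and only if $P$ is purely atomic.
\end{corollary}

\begin{proof}
Let $\mu=fP\in\Lim(P)$, $A=\{f<1\}$, and $s=P(A)$.
Since $f\le a$ integrates to one, $a\ge1$.
So $A$ contains no atom, and $s\le\beta$.
The inequalities $\mu(A)\ge as/2$ and $1-\mu(A)\le a(1-s)$ imply $\mu(A)\ge s/(2-s)$.
Therefore
\[
\tv{\mu-P}=s-\mu(A)\le\frac{s(1-s)}{2-s}.
\]
The right side increases up to $s=2-\sqrt2$, where it equals $3-2\sqrt2$, and then decreases.
For equality, take $a=2/(2-t)$, and let $f$ equal $a/2$ on an atom-free set of mass $t$ and $a$ elsewhere.
The last statement follows from Theorems~\ref{thm:limits} and~\ref{thm:realize}.
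\end{proof}

\subsection{Equilibrium convergence and rates}

For purely atomic $P$, convergence holds in total variation, with bounds that require no lower bound on $n$.

\begin{theorem}\label{thm:atomic}
Let $P$ be purely atomic.
For every $n\ge2$, every equilibrium satisfies
\[
\tv{\avg-P}\le\sum_{x\in\X^*}\min\Bigl\{P(x),\frac1n\Bigr\},
\qquad
\tv{\omega-P}\le e\sum_{x\in\X^*}P(x)(1-P(x))^{n-1}.
\]
If $\X^*$ is finite, these bounds are at most $|\X^*|/n$ and $e(1-p_0)^{n-1}$.
If in addition the equilibrium is pure and $n>1/p_0$, then $D_{\mathrm{KL}}(\avg\,\|\,P)\le(2np_0)^{-2}$.
\end{theorem}

\begin{proof}
We have $\tv{\avg-P}=\sum_{x\in\X^*}(P(x)-\avg(x))^+$, so the first bound follows from Lemma~\ref{lem:atom} and $a\ge1$.
By Observation~\ref{obs:winner}, $\tv{\omega-P}\le\Pr[X_I\ne x^*(Y)]$.
Up to a null set, this event requires $x^*(Y)$ to be vacant, so the second bound also follows from Lemma~\ref{lem:atom}.

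In the pure case with $n>1/p_0$, Lemma~\ref{lem:atom} shows that every atom is occupied.
Thus $\omega=P$.
By Lemmas~\ref{lem:two} and~\ref{lem:atom}, $\avg=fP$ with $a-\frac1{np_0}\le f\le a$.
Using $\log f\le f-1$, the divergence is at most the variance of $f$ under $P$, which is at most $(2np_0)^{-2}$.
\end{proof}

For comparison, Theorem~3 of \citet{FHMT} bounds the same divergence by a quantity of order $1/(np_0)$.

The exponential rate in Theorem~\ref{thm:atomic} is optimal.
Take $\X=\Y=\{0,1\}$ with the usual distance and $P(0)=p<\frac12$, and let $s$ be the mass that a symmetric equilibrium puts on $0$.
Observation~\ref{obs:winner} gives $s=p(1-(1-s)^n)+(1-p)s^n$.
Since $|s-p|$ is exponentially small, it follows that $p-s=(1+o(1))\,p(1-p)^n$.

\section{Extreme Equilibria}\label{sec:extreme}

We now assume that $P$ is supported on $K=|\X^*|$ atoms, with $2\le K<\infty$, and ask how many players force extreme play.

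\subsection{Existence and initial observations}

\begin{definition}
The $n$-player game is \emph{saturated} if it has a symmetric equilibrium and all of its equilibria, symmetric or not, are extreme.
A profile is \emph{stable} if $u_i(x,\prof_{-i})\le u_i$ for all $i$ and all $x\in\X^*$.
\end{definition}

In a stable profile $v\ge p_0/n>0$, because every pseudo-target pays at least $p_0/n$.

\begin{observation}\label{obs:criterion}
Suppose that every stable profile satisfies $u_i(z,\prof_{-i})<v$ for all $i$ and all $z\notin\X^*$.
Then the game is saturated.
\end{observation}

Indeed, an equilibrium is stable, and $\sigma_i$-almost every position pays $u_i\ge v$, so the equilibrium is extreme.
For existence, recall that every finite symmetric game has a symmetric equilibrium \citep{Nash}.
Apply this to the game restricted to $\X^*$.
The resulting profile is stable, so by the hypothesis it is an equilibrium of the full game.

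A position outside $\X^*$ can win a target only if all better pseudo-targets are vacant.
The next lemma bounds the payoff available from such vacancies as a multiple of $v$.
Throughout, let
\[
\eta=np_0(1-p_0)^{n-2}.
\]

\begin{lemma}\label{lem:vacancy}
Suppose that $p_0\ge1/(n-1)$.
For every stable profile and every player $i$, there are numbers $E_x\ge0$, indexed by $x\in\X^*$, such that for all $B\subseteq\X^*$ and $x\in B$,
\begin{align}
P(x)\Pr[\text{no opponent of $i$ plays in }B]&\le v\prod_{x'\in B}E_{x'},\label{eq:product}\\
(1-2\eta)\sum_{x'\in B}E_{x'}&\le\eta\,(|B|+7).\label{eq:sum}
\end{align}
\end{lemma}

\begin{proof}[Proof sketch]
The worst-paid player $j$ does not gain by moving to $x$, so $x$ must be crowded by her opponents.
The difficulty is that $i$ may be part of this crowd, while we need a bound on the vacancy of $x$ after $i$ leaves.
We compare the other $n-2$ players with a binomial population that has the same vacancy probability, and bound the effect of $i$ linearly in $\sigma_i(x)$.
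Since $\sum_x\sigma_i(x)\le1$, player $i$ contributes only the additive constant in~\eqref{eq:sum}.
The full proof is in Appendix~\ref{app:extreme}.
\end{proof}

\subsection{The threshold for extremeness}

\begin{theorem}\label{thm:extreme}
The game is saturated if $p_0\ge1/(n-1)$ and $(K+9)\eta<1$.
In particular, it is saturated if $n(1-p_0)^{n-11}\le1$.
\end{theorem}

\begin{proof}
Consider a stable profile, a player $i$, and $z\notin\X^*$.
The hypothesis gives $1-2\eta>\eta(K+7)$.
Applying~\eqref{eq:product} to singletons and~\eqref{eq:sum} to $\X^*$,
\[
u_i(z,\prof_{-i})\le\sum_{x\in\X^*}P(x)\Pr[\text{no opponent of $i$ plays }x]\le v\sum_{x\in\X^*}E_x\le v\,\frac{\eta(K+7)}{1-2\eta}<v .
\]
Observation~\ref{obs:criterion} proves the first statement.

Now suppose that $n(1-p_0)^{n-11}\le1$.
If $p_0<1/(n-1)$, Bernoulli's inequality would give $(1-p_0)^{n-2}\ge1/(n-1)>1/n$, a contradiction.
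Also $Kp_0\le1$, so
\[
(K+9)\eta\le(1+9p_0)\,n(1-p_0)^{n-2}<n(1-p_0)^{n-11}\le1 .\qedhere
\]
\end{proof}

A Voronoi game on a star shows that only the constant $11$ can be improved, even for symmetric equilibria.
The center of the star collects every vacant leaf.
The next two statements are proved in Appendix~\ref{app:extreme}.

\begin{proposition}\label{prop:star}
For every $p\in(0,\frac12]$ there is a game with finite $\X$ and $p_0=p$ such that, whenever $n\ge3$ and $n(1-p)^{n+2}>1$, symmetric equilibria exist and none of them is extreme.
\end{proposition}

\begin{corollary}\label{cor:threshold}
Let $n^*(p)$ be the least integer such that every game with $p_0=p$ is saturated for all $n\ge n^*(p)$.
For small $p$, let $\tau(p)$ be the larger root of $\tau(1-p)^\tau=1$.
Then $|n^*(p)-\tau(p)|\le13$ for all sufficiently small $p$.
In particular,
\[
n^*(p)=\frac{\log\frac1p+\log\log\frac1p+o(1)}{p}\qquad\text{as }p\to0 .
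\]
\end{corollary}

\section{Applications}\label{sec:app}

We return to the examples of \S~\ref{sec:intro}.
Proofs for this section are in Appendix~\ref{app:app}.

\subsection{Forecasting competitions}

The hypercube has no position that plays the role of the center of a star, because any forecast is within distance one of at most $m+O(1)$ vertices.
As a result, the threshold for $np_0$ is logarithmic in $m$, whereas the worst-case threshold for the same $p_0$ is at least linear in $m$.

\begin{theorem}[Forecasting]\label{thm:forecast}
For every $\epsilon>0$ there is $m_0$ such that the following hold for all $m\ge m_0$.
\begin{enumerate}
\item[(a)] If $Q$ has full support and $np_0\ge\log m+\log\log m+\epsilon$, then a symmetric equilibrium exists and every equilibrium is supported on $\{0,1\}^m$.
\item[(b)] If $Q$ is uniform and $1\le np_0\le\log m+\log\log m-\epsilon$, then no symmetric equilibrium is supported on $\{0,1\}^m$.
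\end{enumerate}
\end{theorem}

For $m$ independent fair events, symmetric play therefore leaves the vertices when $n$ falls below $2^m(\log m+\log\log m+o(1))$.
For other distributions with full support, part~(a) bounds the point of departure from above.

\citet{FHMT} also construct forecasting competitions with no pure equilibrium in which $np_0$ is arbitrarily close to $\frac32$ from below, and they conjecture that $\frac32$ is the correct constant.
A short analysis of their greedy allocation confirms this.

\begin{proposition}\label{prop:pure}
Every forecasting competition with full support and $np_0\ge\frac32$ has a pure equilibrium.
\end{proposition}

\subsection{Finite-location Hotelling games}

Suppose that $K\ge2$ sites are the favorite of a positive mass of consumers.
Theorems~\ref{thm:atomic} and~\ref{thm:extreme} apply directly.

\begin{corollary}[Finite-location Hotelling]
For every $n\ge2$, every equilibrium satisfies $\tv{\avg-P}\le K/n$, and every symmetric equilibrium $\sigma$ satisfies $\tv{\sigma-P}\le e(1-p_0)^{n-1}$.
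If $n(1-p_0)^{n-11}\le1$, no equilibrium uses any site outside these $K$.
\end{corollary}

\subsection{Classic Hotelling games}

In Euclidean space, our coupling gives rates that are uniform over all consumer distributions.
Let $W_1$ denote the Wasserstein distance of order one, and recall that $\omega$ is the equilibrium strategy itself when the equilibrium is symmetric.

\begin{corollary}[Classic Hotelling]\label{cor:hotelling}
Let $Q$ be any Borel probability measure on $[0,1]^k$, and let $n\ge2$.
\begin{enumerate}
\item[(a)] If $k=1$, every equilibrium satisfies $\sup_t|\omega([0,t])-Q([0,t])|\le1/n$.
\item[(b)] If $k\ge2$, every equilibrium satisfies $W_1(\omega,Q)\le2\sqrt k\,n^{-1/k}$.
\item[(c)] If $k=1$, $Q$ has finite support of size at least two, and $n\ge7/p_0$, then the game is saturated.
\end{enumerate}
In the worst case over $Q$ and over equilibria, the bound in (a) is attained for every even $n$, and the order $n^{-1/k}$ in (b) cannot be improved.
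\end{corollary}

On the line, then, the rate $1/n$ for symmetric equilibria needs neither finite support nor smoothness.
When the support is finite, the threshold for extremeness has no logarithmic factor.

\section{Discussion}\label{sec:discussion}

Under our two conditions, the distribution that always approaches $P$ is the law of the winning position.
The distribution of the players differs from it only through unequal payoffs, and Lemma~\ref{lem:two} limits this inequality to a factor of two.
Two directions remain open.

\paragraph{Limits in a fixed game.}
Theorem~\ref{thm:realize} chooses the proximity function to suit $P$, and a particular game may have fewer limits.
For example, the Hotelling game on an interval with a strictly increasing linear density has no pure equilibrium for $n\ge3$ \citep{Fournier}.
We do not know whether that game has asymmetric mixed equilibria whose averages stay away from $P$.

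\paragraph{Ties and existence.}
We have kept the assumption that pseudo-targets are almost surely unique, without which $P$ is not defined.
We have also proved existence only for finitely supported $P$ above our thresholds, and in the games that we construct.
It would be useful to know which games satisfying Conditions~\ref{cond:unique} and~\ref{cond:local} have an equilibrium for every $n$.

\appendix

\section{Proofs omitted from \S~\ref{sec:setting}}\label{app:setting}

\subsection{Proof of Lemma~\ref{lem:conditions}}

\begin{proof}
In case (i), let $z_\epsilon(y)=x^*(y)$ whenever $x^*(y)$ is an atom, and let $z_\epsilon(y)$ be a fixed point otherwise.

In case (ii), enumerate a countable dense set $D\subseteq\X$ and define the measurable function
\[
h(y)=\inf\{d(x,y):x\in D,\ \rho(x,x^*(y))>\epsilon\},
\]
with $\inf\emptyset=\infty$.
Consider a target $y$ for which (ii) holds.
By continuity, $h(y)$ is also the infimum of $d(\cdot,y)$ over the whole open set $\{x:\rho(x,x^*(y))>\epsilon\}$.
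This set contains no minimizing sequence, so $h(y)>d(x^*(y),y)$.
By continuity again, some $z\in D$ satisfies $d(z,y)<h(y)$.
Let $z_\epsilon(y)$ be the first such $z$, and use a fixed point on the null set where none exists.
Then $d(x,y)\le d(z_\epsilon(y),y)$ implies $d(x,y)<h(y)$, and hence $\rho(x,x^*(y))\le\epsilon$.

Finally, if $\X$ is compact and $d(\cdot,y)$ is continuous with a unique minimizer, every limit point of a minimizing sequence is that minimizer.
So (ii) holds.
\end{proof}

\section{Proofs omitted from \S~\ref{sec:limits}}\label{app:limits}

\subsection{Proof of Theorem~\ref{thm:realize}}

\begin{proof}
Let $\mathcal A$ be the set of atoms of $P$, let $C=\X\setminus\mathcal A$, and let $\beta=P(C)>0$.
Let $T=\mathbb R/\beta\mathbb Z$ be the circle of length $\beta$, with arc distance $d_T\le\frac12$.

\emph{Step 1: a map to the circle.}
Let $U_1,U_2,\dots$ be a countable base for $\X$, and put $\phi(x)=\sum_k3^{-k}\ones\{x\in U_k\}$.
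If $U_k$ is the first basic set that contains exactly one of $x$ and $y$, then $|\phi(x)-\phi(y)|\ge3^{-k}/2$.
So $\phi$ is a Borel injection, and $\phi(x_\ell)\to\phi(y)$ implies $x_\ell\to y$.

The function $G(t)=P(\{x\in C:\phi(x)\le t\})$ is therefore continuous and nondecreasing.
Hence $F=G\circ\phi$ carries $P|_C$ to Lebesgue measure on $[0,\beta]$, which we identify with length on $T$.
In particular, $F(C)$ is dense in $T$.
Only countably many values are taken more than once by $G$, and these include $0$ and $\beta$.
For almost every $y\in C$, the value $F(y)$ is not one of them.
For such $y$, convergence $F(x_\ell)\to F(y)$ in $T$ forces $\phi(x_\ell)\to\phi(y)$, so
\begin{equation}\label{eq:inverse}
d_T(F(x_\ell),F(y))\to0\quad\Longrightarrow\quad x_\ell\to y .
\end{equation}

\emph{Step 2: the game.}
Let $\Y=\X$, $Q=P$, and
\[
d(x,y)=\begin{cases}d_T(F(x),F(y))&\text{if }x,y\in C,\\ \ones\{x\ne y\}&\text{otherwise.}\end{cases}
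\]
By~\eqref{eq:inverse} applied to constant sequences, Condition~\ref{cond:unique} holds with $x^*(y)=y$.
The function $d$ is a Borel pseudometric, pulled back from the separable metric space $T\sqcup\mathcal A$.
So $\rho'=\rho+d$ is a separable metric with the same Borel sets as $\rho$.
Each $d(\cdot,y)$ is $\rho'$-continuous.
For atoms $y$, and by~\eqref{eq:inverse} for almost every $y\in C$, its minimizing sequences converge to $y$ in $\rho'$.
Lemma~\ref{lem:conditions} gives Condition~\ref{cond:local} for $\rho'$, and hence for $\rho\le\rho'$.

\emph{Step 3: the profiles.}
Let $\mu=fP\in\Lim(P)$, with constant $a$.
Assume for now that $a/2+\gamma\le f\le a-\gamma$ on $C$ for some $\gamma>0$.
Put $\lambda=1/(an)$.
For each atom $x$, define the nonincreasing sequence
\[
c_x(1)=(1-1/n)P(x),\qquad c_x(k)=P(x)/k\quad(k\ge2),
\]
and place $k_x=|\{k\ge1:c_x(k)\ge\lambda\}|$ players at $x$.
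Then $anP(x)-2\le k_x\le anP(x)$.
Since $\mu(x)=aP(x)$, dominated convergence gives
\begin{equation}\label{eq:atoms}
\sum_{x\in\mathcal A}|k_x/n-\mu(x)|\to0 .
\end{equation}
The number of remaining players is thus $M=(\mu(C)+o(1))n$, where $\mu(C)>0$.

The image of $\mu|_C$ under $F$ has a density in $[a/2+\gamma,a-\gamma]$.
Cut $T$ into $M$ arcs, each of mass $\mu(C)/M=(1+o(1))/n$ under this image.
For each arc, place one player at a point of $C$ whose image is within $n^{-2}$ of the start of the arc.
The gaps between the images of consecutive players then lie between
\[
\frac{1+o(1)}{n(a-\gamma)}\qquad\text{and}\qquad\frac{1+o(1)}{n(a/2+\gamma)} .
\]
For large $n$, we therefore have $M\ge3$, and all gaps lie in $[\lambda,2\lambda]$.

\emph{Step 4: these profiles are equilibria.}
Fix a player, and let $U$ be the total mass of the atoms that none of her opponents occupies.
An unoccupied atom is shared by all $n$ players, and targets in $C$ always go to players in $C$.
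So her payoff at any position is $U/n$ plus the following \emph{surplus}.
\begin{itemize}
\item At an atom $x$ holding $k$ opponents, the surplus is $c_x(k+1)$.
\item At a point of $C$ whose image is inside a gap between opponents, it is half the length of that gap.
\item At a point of $C$ with the same image as an opponent, it is the average of the half-lengths of the two adjacent gaps between opponents.
\end{itemize}
Her current surplus is at least $\lambda$.
Moving to an atom $x$ that she does not currently occupy gives $c_x(k_x+1)<\lambda$.
Every gap between opponents has half-length at most $\lambda$, except possibly the gap that she occupies, whose half-length is her current surplus.
So no deviation is profitable.

\emph{Step 5: convergence.}
For $y\in C$, let $S_n(y)$ be the position of the player assigned to the arc containing $F(y)$.
The image of $\mu|_C$ under $S_n$ gives mass $\mu(C)/M=(1+o(1))/n$ to each of the $M$ positions.
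By~\eqref{eq:inverse}, $S_n(y)\to y$ for almost every $y\in C$, so this image converges weakly to $\mu|_C$.
Together with~\eqref{eq:atoms}, this shows that the empirical distributions converge weakly to $\mu$.

For a general $fP\in\Lim(P)$, replace $f$ on $C$ by $(1-\delta)f+\frac34a\delta$ with $\delta\in(0,1)$, and renormalize.
The resulting measures lie in $\Lim(P)$, satisfy the extra assumption of Step~3, and converge to $fP$ as $\delta\to0$.
Weak convergence on a separable metric space is metrizable, so letting $\delta$ tend to zero sufficiently slowly with $n$ completes the proof.
\end{proof}

\section{Proofs omitted from \S~\ref{sec:extreme}}\label{app:extreme}

\subsection{Proof of Lemma~\ref{lem:vacancy}}

We begin with an inequality for Bernoulli sums.

\begin{lemma}\label{lem:bernoulli}
Let $n\ge3$.
Let $M$ be a sum of $n-2$ independent Bernoulli variables, and let $Z$ be an independent Bernoulli variable with mean $b$.
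Put
\[
q=\Pr[M=0],\qquad J=\E\frac1{1+Z+M}.
\]
If $J\le1/(np)$ for some $p\ge1/(n-1)$, then
\[
\frac qJ\le np(1-p)^{n-2}\Bigl(1+\frac{2q}J+7b\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_{n-2}$ be the means of the summands of $M$, and let $r=q^{1/(n-2)}$ be the geometric mean of the numbers $1-\pi_k$.
Put
\[
A=\E\frac1{1+M},\qquad A'=\E\frac1{2+M},\qquad w=\frac qA .
\]
Since $q\le A$ and $J\le A$, we have $w\le1$ and $w\le q/J$.

The geometric mean is superadditive, so
\[
A=\int_0^1\E[t^M]\,dt=\int_0^1\prod_k\bigl(t+(1-t)(1-\pi_k)\bigr)\,dt\ge\int_0^1\bigl(t+(1-t)r\bigr)^{n-2}\,dt .
\]
Evaluating the integral gives $(n-1)(1-r)A\ge1-r^{n-1}=1-rq$.
Equivalently,
\[
1/A\le(n-1)(1-r)+rw .
\]
By Jensen's inequality and the AM--GM inequality,
\[
1/A'\le2+\E M\le2+(n-2)(1-r).
\]
Now $J=(1-b)A+bA'$, so convexity gives $1/J\le(1-b)/A+b/A'$.
Set $c=(1-b)w+2b\in[0,2]$.
Combining these bounds and using $r\le1$,
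\[
n-\frac1J\ge(1-b)\bigl(1+(n-1-w)r\bigr)+b(n-2)r\ge(n-c)\,r .
\]

Let $\theta=1/(nJ)$.
Since $1/n\le J\le1/(np)$, we have $\theta\in[p,1]$.
The last display says that $r\le(1-\theta)\frac n{n-c}$, and therefore
\[
q=r^{n-2}\le(1-\theta)^{n-2}\Bigl(1+\frac c{n-2}\Bigr)^{n-2}\le(1-\theta)^{n-2}e^c .
\]
The function $t(1-t)^{n-2}$ decreases on $[\frac1{n-1},1]$, so
\[
q/J=n\theta q\le np(1-p)^{n-2}e^c .
\]
Finally, two applications of the convexity of the exponential give
\[
e^c\le(1-b)e^w+be^2\le1+(e-1)w+(e^2-1)b\le1+2q/J+7b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vacancy}]
Since $\frac1{n-1}\le p_0\le\frac12$, we have $n\ge3$.
Choose distinct players $j$ and $j'$ such that $u_j=v$ and $i\in\{j,j'\}$.
The other $n-2$ players are all opponents of $i$.
For $x\in\X^*$, let $M_x$ count how many of them play $x$, and let $Z_x$ indicate that $j'$ plays $x$.
Define
\[
q_x=\Pr[M_x=0],\qquad J_x=\E\frac1{1+Z_x+M_x},\qquad E_x=\frac{q_x}{J_x}.
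\]
Stability gives
\[
P(x)J_x\le u_j(x,\prof_{-j})\le v\le1/n .
\]
So $J_x\le1/(np_0)$, and Lemma~\ref{lem:bernoulli} yields $E_x\le\eta\,(1+2E_x+7\sigma_{j'}(x))$.
Summing over $B$ proves~\eqref{eq:sum}.

For~\eqref{eq:product}, independence gives
\[
\Pr[\text{no opponent of $i$ plays in }B]\le\prod_{k\ne j,j'}(1-\sigma_k(B))\le\prod_{k\ne j,j'}\prod_{x'\in B}(1-\sigma_k(x'))=\prod_{x'\in B}q_{x'} .
\]
It remains to use $P(x)q_x=P(x)J_xE_x\le vE_x$ for the factor indexed by $x$, and $q_{x'}\le E_{x'}$ for the other factors.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:star}}

\begin{proof}
Let $\X$ be the vertex set of a star with $K=\lfloor1/p\rfloor$ leaves, and let $d$ be graph distance.
The targets are the leaves.
Give mass $p$ to each of $K-1$ leaves, and give the remaining mass, which is at least $p$, to the last leaf.
The game is finite and symmetric, so it has a symmetric equilibrium.

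Suppose that a symmetric equilibrium $\sigma$ is extreme.
A player who moves to the center wins exactly the leaves that her opponents leave vacant, and so earns
\[
U=\sum_xP(x)(1-\sigma(x))^{n-1}.
\]
A player at a leaf $x$ shares that leaf with a binomial number of opponents, which gives her an expected share of $\frac1n\sum_{k=0}^{n-1}(1-\sigma(x))^k$.
She also receives a $1/n$ share of every other vacant leaf.
Hence
\[
n\,u_i(x,\prof_{-i})=U+P(x)\,h(\sigma(x)),\qquad\text{where }h(s)=\sum_{k=0}^{n-2}(1-s)^k .
\]
For $n\ge3$ the function $h$ is strictly decreasing, while $s\,h(s)=1-(1-s)^{n-1}$ is increasing.

We claim that $\sigma(x)\le p$ for every leaf $x$ of mass $p$.
Otherwise some leaf $x'$ has $\sigma(x')<P(x')$, and then
\[
P(x')h(\sigma(x'))>P(x')h(P(x'))\ge p\,h(p)>p\,h(\sigma(x)).
\]
This is impossible, because $x$ is played with positive probability.

It follows that $U\ge(K-1)p\,(1-p)^{n-1}$.
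Moreover $(K-1)p\ge\max\{1-2p,\,p\}\ge(1-p)^3$, where we use the first term for $p\le\frac13$ and the second for $p\ge\frac13$.
So $U\ge(1-p)^{n+2}>1/n$.
Every player earns $1/n$ in a symmetric profile, so the move to the center is profitable, a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
Let $\ell=-\log(1-p)=p+O(p^2)$, and let $\psi(t)=t-(\log t)/\ell$, so that $\psi(\tau)=0$.
The number $s=\ell\tau$ is the larger root of $s-\log s=\log(1/\ell)$.
Thus $s=\log\frac1p+\log\log\frac1p+o(1)$, and $p\tau$ has the same expansion.

Theorem~\ref{thm:extreme} applies when $\psi(n)\ge11$, and Proposition~\ref{prop:star} applies when $n\ge3$ and $\psi(n)<-2$.
Since $\ell\tau\to\infty$, the derivative $\psi'(t)=1-1/(\ell t)$ tends to one uniformly for $t\ge\tau-4$.
For small $p$, the theorem therefore covers all $n\ge\tau+12$, and the proposition covers the integer in $[\tau-4,\tau-3)$.
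Hence $\tau-4<n^*(p)<\tau+13$.
\end{proof}

\section{Proofs omitted from \S~\ref{sec:app}}\label{app:app}

\subsection{Proof of Theorem~\ref{thm:forecast}}

\begin{proof}
Write $L=np_0$.
All $o(1)$ terms refer to $m\to\infty$ with $\epsilon$ fixed, and are uniform in $n$, $Q$, and the profile.

\emph{Part (a).}
For large $m$ we have $L\ge2$, so $p_0\ge1/(n-1)$.
Since $p_0\le2^{-m}$ and $te^{-t}$ decreases for $t\ge1$,
\[
\eta\le Le^{-L+2p_0}\le\frac{e^{-\epsilon}+o(1)}m .
\]
Fix a stable profile and a player $i$, and take the numbers $E_x$ from Lemma~\ref{lem:vacancy}.
For large $m$, inequality~\eqref{eq:sum} for singletons gives $E_x\le\frac12$ for all $x$.

Let $z$ be a forecast that is not a vertex.
After reflecting coordinates, we may assume that $z\in[0,\frac12]^m$.
Write $|y|$ for the number of ones in a vertex $y$.
Then $\|z-y\|^2\ge|y|/4$ and $\|z-y\|\ge\|z\|$.
We bound the payoff of $z$ from near and far vertices separately.

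Call $y$ \emph{near} if $\|z-y\|\le1$.
Suppose that $y$ is near and $|y|\ge2$.
Every coordinate $k$ with $y_k=1$ then has $(1-z_k)^2\le\frac34$, and hence $z_k>\frac18$.
Since $\|z\|\le1$, at most $64$ coordinates of $z$ exceed $\frac18$.
So the number of near vertices with $|y|\ge2$ is bounded by an absolute constant, and there are at most $m+O(1)$ near vertices in all.
The forecast $z$ can win a vertex only if no opponent plays it.
By~\eqref{eq:product} and~\eqref{eq:sum}, the near vertices contribute at most
\[
v\,\frac{\eta\,(m+O(1))}{1-2\eta}\le(e^{-\epsilon}+o(1))\,v .
\]

Every other vertex $y$ satisfies $r<\|z-y\|^2\le r+1$ for an integer $r$ with $1\le r\le m-1$.
The Hamming ball of radius $r$ around $y$ has $V_r=\sum_{k\le r}\binom mk$ vertices, and all of them are strictly closer to $y$ than $z$ is.
So $z$ receives a share of $y$ only if no opponent plays in this ball.
By~\eqref{eq:product}, the vertex $y$ contributes at most $v\,2^{-V_r}$.

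To count these vertices, note that $|y|\le4(r+1)\le8r$.
The support of $y$ is thus a union of eight sets of size at most $r$, so at most $V_r^8$ vertices correspond to a given $r$.
The numbers $V_1,\dots,V_{m-1}$ are distinct integers larger than $m$.
The far vertices therefore contribute at most
\[
v\sum_{t>m}t^8\,2^{-t}=o(1)\,v .
\]
In total, $u_i(z,\prof_{-i})\le(e^{-\epsilon}+o(1))\,v<v$ for large $m$, uniformly in $z$.
Observation~\ref{obs:criterion} completes the proof of (a).

\emph{Part (b).}
Here $p_0=2^{-m}$.
Suppose that all players use a strategy $\sigma$ supported on the vertices.
For a vertex $y$, obtain $z_y$ by moving each coordinate of $y$ inward by $1/m$.
The squared distance from $z_y$ to $y$ is $1/m$, and its squared distance to each of the $m$ neighbors of $y$ is $1-1/m$.
Distinct vertices are at distance at least one, so $z_y$ wins each of these $m+1$ vertices outright whenever it is vacant.
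Averaging over $y$ and applying Jensen's inequality,
\[
2^{-m}\sum_yu_i(z_y,\prof_{-i})\ge(m+1)p_0\cdot2^{-m}\sum_x(1-\sigma(x))^{n-1}\ge(m+1)p_0(1-p_0)^{n-1}.
\]
For $1\le L\le\log m+\log\log m-\epsilon$, the right side multiplied by $n$ is at least
\[
(m+1)L\,e^{-L/(1-p_0)}\ge(1-o(1))\,e^{\epsilon}>1 .
\]
Some $z_y$ therefore earns more than $1/n$, and $\sigma$ is not an equilibrium.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pure}}

\begin{proof}
Select the $n$ largest of the numbers $P(x)/k$, indexed by vertices $x$ and integers $k\ge1$, breaking ties arbitrarily.
Let $\lambda$ be the smallest selected number, and put $k_x$ players at $x$, where $k_x$ counts the selected numbers belonging to $x$.
Then
\[
k_x\lambda\le P(x)\le(k_x+1)\lambda\qquad\text{for every }x .
\]
Summing the first inequality gives $\lambda\le1/n\le\frac23p_0$.
So every vertex is occupied, and a player at $x$ earns $P(x)/k_x\ge\lambda$.

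If $k_x\ge2$, all vertices remain occupied when a player leaves $x$, so any deviation earns at most $\lambda$.
Suppose that $k_x=1$, so that the player at $x$ earns $P(x)$.
At a point that is not a vertex, she can win only the target $x$.
If she moves to another vertex $x'$, she earns at most $\lambda$ from $x'$.
She also earns at most $P(x)/(m+1)$ from $x$, since each of its $m$ neighbors holds an opponent.
For $m\ge2$ the total is at most $\frac23p_0+\frac13P(x)\le P(x)$.
For $m=1$ the move puts all players at one point, where she earns $1/n<P(x)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hotelling}}

\begin{proof}
\emph{Part (a).}
For $t\in[0,1]$, Observation~\ref{obs:winner} gives
\[
Q([0,t])-\omega([0,t])\le\Pr[Y\le t<X_I],\qquad
\omega([0,t))-Q([0,t))\le\Pr[X_I<t\le Y].
\]
On each of these events $|t-Y|<|X_I-Y|$, so each has probability at most $1/n$ by Observation~\ref{obs:entry}.
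Taking limits from the right in the second inequality proves the bound.

For sharpness, let $Q$ be uniform, let $n$ be even, and put two players at each of $\frac1n,\frac3n,\dots,\frac{n-1}n$.
Each player earns $1/n$.
All these points remain occupied after any deviation, so the deviation earns at most $1/n$.
In this equilibrium the Kolmogorov distance is $1/n$.

\emph{Part (b).}
For $0<\epsilon\le\sqrt k$, divide the cube into $\lceil\sqrt k/(2\epsilon)\rceil^k\le(\sqrt k/\epsilon)^k$ equal subcubes.
Let $z_\epsilon(y)$ be the center of the subcube containing $y$, so that $\|z_\epsilon(y)-y\|\le\epsilon$.
This map has the property required in Condition~\ref{cond:local}.
By Observation~\ref{obs:winner} and~\eqref{eq:coupling},
\[
W_1(\omega,Q)\le\E\|X_I-Y\|\le\int_0^{\sqrt k}\min\Bigl\{1,\frac{(\sqrt k/\epsilon)^k}n\Bigr\}\,d\epsilon\le\frac k{k-1}\sqrt k\,n^{-1/k}\le2\sqrt k\,n^{-1/k}.
\]

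For sharpness, let $n=2\ell^k$ and divide the cube into $\ell^k$ equal subcubes.
Let $Q$ give mass $3/(2n)$ to each center, and mass $1/(2n)$ to a satellite point displaced from that center by $1/(4\ell)$ in the first coordinate.
Put two players at each center, so that each earns $1/n$.
Moving to another center earns $2/(3n)$.
Moving anywhere else wins no center, and it wins a share of a satellite only from within distance $1/(4\ell)$.
Satellites are at least $1/\ell$ apart, so such a move earns at most $1/(2n)$.
The profile is therefore an equilibrium.
A quarter of the mass of $Q$ lies at distance $1/(4\ell)$ from the support of $\omega$, so $W_1(\omega,Q)\ge1/(16\ell)\ge n^{-1/k}/16$.

\emph{Part (c).}
Let $L=np_0\ge7$.
Then $p_0\ge1/(n-1)$, and since $p_0\le\frac12$,
\[
\eta\le Le^{-L+2p_0}\le7e^{-6}<\tfrac1{26}.
\]
Fix a stable profile and a player $i$.
Inequality~\eqref{eq:sum} for singletons gives $E_x\le8\eta/(1-2\eta)<\frac13$ for all $x$.
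Let $z\notin\X^*$.
The $\ell$th atom to the right of $z$ can be won from $z$ only if no opponent occupies any of the first $\ell$ atoms to the right of $z$.
The same holds on the left.
By~\eqref{eq:product},
\[
u_i(z,\prof_{-i})<2v\sum_{\ell\ge1}3^{-\ell}=v,
\]
and Observation~\ref{obs:criterion} shows that the game is saturated.
\end{proof}

\end{document}
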